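# A LEARNING ALGORITHM FOR THE EXACT RISK-SENSITIVE COST

Claude

*Autonomous unpublished manuscript*

A learning algorithm with a fixed set of linear features is shown to converge almost surely to the true infinite horizon risk-sensitive cost, and to the best approximation of the value function by these features. The features need be neither orthogonal nor nonnegative, the state space is general, and the running cost may be unbounded. The rate of convergence is governed by the essential spectral radius, and a matching lower bound is proved. For Hilbert–Schmidt kernels the rate is independent of the size of the state space and is optimal to second order.

*Key words:* risk-sensitive cost; policy evaluation; function approximation; Perron–Frobenius eigenvalue; minimax rate

*MSC subject classification:* Primary: 93E35; Secondary: 62M05, 60J05

## 1. Introduction.

The long-run risk-sensitive cost of a Markov chain is $\ln\lambda$, where $\lambda$ is the Perron–Frobenius eigenvalue of the transition operator weighted by the exponentiated running cost. The first learning schemes for it, such as Borkar (2002) [4], store a table indexed by the states. Basu, Bhattacharyya and Borkar (2008) [2] replaced the table by $M$ features. Their main theorem states that, for nonnegative orthogonal features, their estimate converges almost surely to the Perron–Frobenius eigenvalue $\gamma^*$ of a *projected* operator. More data do not reduce the error $\gamma^*-\lambda$. They left open the size of this error, the choice of features, and the treatment of unbounded costs.

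Karmakar and Bhatnagar [11] sharpened the bounds on the error. Guin, Borkar and Bhatnagar (2025) [9] used the scheme as a critic, with the same restriction on features and the same limit. Two other approaches aim at $\lambda$ itself. Regenerative methods, as in Moharrami et al. [13], wait for returns to a fixed state. The sieve estimator of Christensen (2017) [5] lets the number of features grow. It treats compact operators, and attains the rate $n^{-1/2}$ when the basis approximates the eigenfunctions fast enough.

We show that the error can be removed without enlarging or choosing the features. Our scheme sees only the running costs and $M$ bounded, linearly independent features along one trajectory. Its estimates satisfy

$$|\gamma_n-\lambda|+|r_n-r^*|\le n^{-\kappa+o(1)}\ \text{ a.s.},\qquad \kappa=\Big(1-\frac1p\Big)\frac{\ln(\lambda/\rho)}{\ln(\sigma/\rho)}. \tag{1}$$

Here $r^*$ gives the orthogonal projection of the true value function on the features. The number $\sigma$ is the growth rate of the $L^p$ norm of the exponentiated cumulative cost, for a chosen $p\in(1,2]$, and $\rho$ is at most the essential spectral radius. The scheme knows neither $\sigma$ nor $\rho$. The exponent cannot be improved, even by a scheme that sees the states.

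For finite chains we obtain $\kappa=1/2$ under weaker hypotheses than those of [2]. On general spaces we assume geometric additive and multiplicative ergodicity, which [2] does not need for its limit $\gamma^*$, but we need neither a transition density nor a bounded cost. The work per step rises from $O(M^2)$ to $O(M^2+M\ln^2n)$.

The scheme fits a linear recurrence to multi-step moments, an idea that goes back to Prony. Wagman (2024) [15] applies the related Lanczos method to noisy transfer matrix data. Dann et al. (2021) [6] extrapolate short importance-weighted windows by a recurrence in risk-neutral models of finite rank. Hu and Wager [10] balance the geometric bias of such windows against their geometric variance, and exponents of the form (1) occur in stable analytic continuation; see Demanet and Townsend (2019) [7]. Our rule for selecting the window is a form of the discrepancy principle of Morozov (1966) [14].

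Section 2 lists the assumptions and Section 3 illustrates them. The scheme is described in Section 4 and analyzed in Section 5. Section 6 gives bounds that are uniform over state spaces, and Section 7 mentions open questions. The Appendix contains an averaging lemma and the proofs of the lower bounds.

## 2. Preliminaries.

We fix a policy and work with a stationary Markov chain $\{X_t\}$ on a standard Borel space $S$, with kernel $P$ and marginal law $\pi$. For a measurable running cost $c:S\times S\to\mathbb R$, put

$$Kf(x)=\int e^{c(x,y)}f(y)P(x,dy),\qquad W_{t,j}=\exp\sum_{i=0}^{j-1}c(X_{t+i},X_{t+i+1}),\qquad W_j=W_{0,j}.$$

Thus $E[W_j\mid X_0]=K^j1(X_0)$. Let $\phi=(\phi^1,\dots,\phi^M)^T$ be the features, and fix $p\in(1,2]$. We assume the following for some $C\ge1$, $\beta\in(0,1)$, $p'\in(p,2p]$ and all $j\ge0$.

**(A1)** $\int\|P^j(x,\cdot)-\pi\|_{TV}\,\pi(dx)\le C\beta^j$.

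**(A2)** There are $\lambda\ge1/C$ and $V$ with $\pi(V)\ge1/C$ such that $\|\lambda^{-j}K^j1-V\|_{L^1(\pi)}\le C\beta^j$.

**(A3)** There is $\sigma$ with $(j+2)^{-C}\sigma^j\le\|W_j\|_p\le(j+2)^C\sigma^j$. Also, $\|W_j\|_{p'}\le C^j$.

**(A4)** $|\phi^k|\le C$ for all $k$, and the eigenvalues of $B=\pi(\phi\phi^T)$ are at least $1/C$.

Assumption (A2) is the multiplicative ergodic theorem; see Kontoyiannis and Meyn (2003) [12]. It identifies the cost as $\lim_j j^{-1}\ln EW_j=\ln\lambda$, and $V$ as the value function. Comparing norms gives $1/C\le\lambda\le\sigma\le C$. Our targets are $\lambda$ and

$$r^*=B^{-1}\pi(\phi V).$$

When $V\in L^2(\pi)$, the function $\phi^Tr^*$ is its best approximation in the span of the features.

Write $|\cdot|$ for the largest modulus of an entry. Put $\psi=(1,\phi^T)^T$, with coordinates $0,\dots,M$, and let $a_j=E[\psi(X_0)W_j]$ and $w=\pi(\psi V)$. Then $1/C\le|w|\le C(C+1)$ and

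$$|a_j-\lambda^jw|\le C^2(\beta\lambda)^j. \tag{2}$$

Define

$$F(z)=\sum_{j\ge0}a_jz^j,\qquad G(z)=F(z)-\frac{w}{1-\lambda z}.$$

Let $\rho$ be the infimum of those $\varrho>0$ for which $F$ extends meromorphically to $|z|<1/\varrho$. By (2), $G$ is holomorphic in $|z|<1/(\beta\lambda)$, so $\rho\le\beta\lambda$. Finally, set

$$\kappa(\varrho)=\Big(1-\frac1p\Big)\frac{\ln(\lambda/\varrho)}{\ln(\sigma/\varrho)}\quad(0<\varrho<\lambda),\qquad \kappa(0)=1-\frac1p. \tag{3}$$

This function is positive, continuous and nonincreasing.

**Lemma 2.1**

*(i) A finite irreducible aperiodic chain satisfies (A1)–(A3), and $\rho=0$.*

*(ii) Suppose that $|c|\le D_0$, and that $P$ has a density in $[1/D_0,D_0]$ with respect to some probability measure. Then (A1)–(A3) hold and $K$ is Hilbert–Schmidt on $L^2(\pi)$, with bounds depending only on $D_0$.*

*(iii) Suppose that $K$ acts boundedly on a Banach space that contains $1$ and is continuously embedded in $L^1(\pi)$. Then $\rho$ is at most the essential spectral radius $r_{\rm ess}$ of $K$ there. In particular, $\rho=0$ if a power of $K$ is compact.*

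*Proof.* For (i), apply the Perron–Frobenius theorem to the costs $0$, $c$ and $pc$, and note that $F$ is rational.

In (ii), Doeblin's condition gives (A1). The kernel of $K$ lies in $[1/D_1,D_1]$, where $D_1=D_0e^{D_0}$. By Birkhoff (1957) [3], such an operator contracts the projective metric $d(f,g)=\ln\sup(f/g)+\ln\sup(g/f)$ by the factor $\tanh(\ln D_1)$. Hence it has a positive eigenpair $(\lambda,V)$, and $d(K^j1,V)$ decays geometrically. The intervals spanned by the values of $\lambda^{-j}K^j1/V$ are nested. Scaling $V$ so that they shrink to $1$ gives (A2), and the same argument for $pc$ gives (A3). The density of $\pi$ is at least $1/D_0$, so $K$ has a bounded kernel with respect to $\pi$.

For (iii), $F(z)=\pi(\psi\,(I-zK)^{-1}1)$ near $0$, and $(I-zK)^{-1}$ is meromorphic in $|z|<1/r_{\rm ess}$. ∎

## 3. An example.

Suppose that a portfolio is driven by $d$ factors

$$X^i_{t+1}=\alpha_iX^i_t+\sqrt{1-\alpha_i^2}\,Z^i_{t+1},\qquad 0\le\alpha_i\le\bar\alpha<1,$$

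where the $Z^i_t$ are independent standard normal variables. Let the log-return be linear in the factors. The risk-adjusted growth rate then corresponds to an unbounded cost $c(x,y)=b^Ty$.

The variable $\ln W_j$ is centered Gaussian with variance $jv+O(1)$, where $v=\sum_ib_i^2(1+\alpha_i)/(1-\alpha_i)$. Also,

$$\ln K^j1(x)=\sum_ib_i(\alpha_i+\dots+\alpha_i^j)x_i+jv/2+\text{const}+O(\bar\alpha^j).$$

So (A2) and (A3) hold for $p=2$, with $\ln\lambda=v/2$ and $\ln\sigma=v$. The $\chi^2$ divergence of the law of $(X_0,X_j)$ from $\pi\otimes\pi$ is $\prod_i(1-\alpha_i^{2j})^{-1}-1$, which gives (A1). A Gaussian integral yields

$$\|K\|_{HS}^2=\prod_i\frac1{1-\alpha_i^2}\exp\Big(2b_i^2\,\frac{1+\alpha_i^2}{1-\alpha_i^2}\Big).$$

All these bounds depend only on $\bar\alpha$, $\sum\alpha_i^2$ and $\sum b_i^2$, and not on $d$.

With the single feature $\phi\equiv1$, the projected eigenvalue satisfies $\ln\gamma^*=\frac12\sum b_i^2$. It ignores the persistence of the factors and can be arbitrarily far from $\ln\lambda$. With the same feature, the scheme below learns $\lambda$ at rate $n^{-1/2+o(1)}$, uniformly in $d$.

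## 4. The algorithm.

The estimates are recomputed when $n$ is a power of two and are held constant in between. From now on, $n$ denotes such a time. Put

$$\ell=\Big\lceil\frac{\ln n}{\ln\ln n}\Big\rceil,\qquad \Gamma=e^{\ell/\ln\ell},\qquad N=\lceil\ln^2n\rceil,\qquad \epsilon=\Gamma n^{1/p-1}. \tag{4}$$

We shall repeatedly use the relations

$$N=\Gamma^{o(1)},\qquad \Gamma=e^{o(\ell)},\qquad e^\ell=n^{o(1)}. \tag{5}$$

Let $\langle\cdot\rangle$ denote the average over $n/2\le t\le n-2N$. The scheme accumulates

$$\hat a_j=\langle\psi(X_t)W_{t,j}\rangle\ \ (0\le j\le2N),\qquad \hat B=\langle\phi(X_t)\phi^T(X_t)\rangle,\qquad s=\big(\Gamma\langle W_{t,\ell}^p\rangle\big)^{1/(p\ell)}. \tag{6}$$

Only $2N+1$ of the products $\psi(X_t)W_{t,j}$ are in progress at any time, and each is updated by multiplying it by the current $e^c$. So (6) needs $O(M^2+MN)$ memory and operations per step.

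For a polynomial $u=\sum u_iz^i$, write

$$\|u\|=\sum|u_i|s^i,\qquad L(u)=\sum u_ia_i,\qquad \hat L(u)=\sum u_i\hat a_i,$$

the last for $\deg u\le2N$. The norm is submultiplicative. At time $n$ the scheme takes three steps.

*Step 1.* Form the rough estimate $x_0=\hat a^0_{\ell+1}/\hat a^0_\ell$ and the interval $J=[x_0-\Gamma^{-2},x_0+\Gamma^{-2}]$.

*Step 2.* Find the least $m\in\{0,\dots,N\}$ for which some real polynomial $u$ of degree at most $N$ satisfies

$$u'(x_0)=1,\qquad\|u\|\le\Gamma,\qquad|\hat L(z^ju)|\le2\Gamma\epsilon s^j\quad(m\le j\le N). \tag{7}$$

Call it $\hat m$, and let $u$ be the lexicographically first solution. These are linear programs of size polynomial in $M$ and $\ln n$.

*Step 3.* Let $\gamma_n$ be the zero of $u$ in $J$. Set $q(z)=u(z)/(z-\gamma_n)$ and

$$\hat w=\frac{\hat L(z^{\hat m}q)}{\gamma_n^{\hat m}q(\gamma_n)},\qquad r_n=\hat B^{-1}(\hat w^1,\dots,\hat w^M)^T. \tag{8}$$

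If any of these operations is undefined, set $\gamma_n=1$ and $r_n=0$.

Step 2 seeks a recurrence that fits the moments, up to their noise level, from the earliest possible lag. The other roots of $u$ may be spurious. The proof does not need to locate them.

## 5. Convergence analysis.

Assume (A1)–(A4). Unless stated otherwise, $O(\cdot)$, $o(\cdot)$ and "large $n$" depend only on $C,\beta,p,p'$ and $M$. We first control the statistics (6).

**Lemma 5.1** *For large $n$, the following hold on an event $\mathcal E_n$ of probability at least $1-1/\Gamma$:*

$$|\hat a_j-a_j|\le\epsilon\sigma^j\ \ (0\le j\le2N),\qquad|\hat B-B|\le\epsilon, \tag{9}$$

$$\sigma e^{1/(3\ln\ell)}\le s\le\sigma e^{2/\ln\ell},\qquad|x_0-\lambda|\le\Gamma^{-3}. \tag{10}$$

*Proof.* Each coordinate of $\psi(X_t)W_{t,j}$ has $L^p$ norm at most $N^{O(1)}\sigma^j$, and the entries of $\phi\phi^T$ are bounded. By Lemma A.1 with $\alpha=p$ and a union bound, (9) fails with probability at most

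$$N^{O(1)}(n^{1-p}\epsilon^{-p}+n\beta^N)=N^{O(1)}(\Gamma^{-p}+n\beta^N)=o(1/\Gamma).$$

Next take $Y_t=W_{t,\ell}^p$ and $\alpha=p'/p$. By (A3), $\|Y_0\|_\alpha/EY_0\le e^{O(\ell)}=n^{o(1)}$. By Lemma A.1, $\langle Y_t\rangle/EY_0\in[1/2,3/2]$ except with probability $n^{1-\alpha+o(1)}$. In that case

$$\ln\frac s\sigma=\frac1{p\ln\ell}+O\Big(\frac{\ln\ell}{\ell}\Big),$$

which gives the bounds on $s$.

For $j=\ell,\ell+1$, (2) and (9) give

$$\lambda^{-j}\hat a_j^0=\pi(V)+O(\beta^\ell+\epsilon C^{2j})=\pi(V)+O(\beta^\ell).$$

Hence $x_0-\lambda=O(\beta^\ell)=o(\Gamma^{-3})$. ∎

The next two lemmas are deterministic. In both we work on $\mathcal E_n$ with $n$ large. Then $s$ is bounded above and away from zero, and

$$[\lambda-\Gamma^{-3},\lambda+\Gamma^{-3}]\subset J\subset[\lambda/2,s].$$

Consequently,

$$|\hat L(f)-L(f)|\le\epsilon\|f\|\qquad(\deg f\le2N), \tag{11}$$

$$|f'(x)|\le N\|f\|/s,\qquad|f''(x)|\le N^2\|f\|/s^2\qquad(\deg f\le N,\ x\in J). \tag{12}$$

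Call a real polynomial $h$ an *$m$-filter* if $h(\lambda)=1$, $m+\deg h<N$, $\|h\|\le\Gamma^{1/2}$, and

$$|L(z^jh)-\lambda^jw|\le\epsilon s^j\qquad\text{for all }j\ge m. \tag{13}$$

The scheme does not know any filter. The following lemma shows that the existence of one is enough.

**Lemma 5.2** *Suppose that an $m$-filter exists and that $\eta:=\epsilon(s/\lambda)^m\le\Gamma^{-5}$. Then Steps 1–3 are well defined, and*

$$|\gamma_n-\lambda|+|r_n-r^*|\le\Gamma^3\eta.$$

*Proof.* Let $h$ be the filter. We first show that $\hat m\le m$. Put $g=(z-\lambda)h$. Then $\deg g\le N$, $g'(\lambda)=1$ and $\|g\|\le2s\Gamma^{1/2}$. By (10) and (12), $g'(x_0)\ge1/2$. By (13), $|L(z^jg)|\le2\epsilon s^{j+1}$ for $j\ge m$. So $u^*=g/g'(x_0)$ has norm at most $\Gamma$, and (11) gives

$$|\hat L(z^ju^*)|\le(4s+\Gamma)\epsilon s^j\le2\Gamma\epsilon s^j\qquad(m\le j\le N).$$

Thus (7) is feasible at $m$. In particular, the polynomial $u$ chosen by the scheme satisfies (7) for all $j\in[m,N]$.

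Let $f$ have degree at most $N$. Summing (13) against the coefficients of $f$ and applying (11), we get

$$|\hat L(z^mhf)-\lambda^mf(\lambda)w|\le\epsilon s^m(1+\|h\|)\|f\|\le2\Gamma^{1/2}\epsilon s^m\|f\|. \tag{14}$$

On the other hand, summing (7) against the coefficients of $h$ gives $|\hat L(z^mhu)|\le2\Gamma^{3/2}\epsilon s^m$. Comparison with (14) for $f=u$ yields

$$|u(\lambda)|\le4C\Gamma^{3/2}\eta=o(\Gamma^{-3}).$$

By (12), $|u'-1|\le N^2/(s^2\Gamma)\le1/2$ on $J$. Therefore $u$ has exactly one zero $\gamma=\gamma_n$ in $J$, and

$$|\gamma-\lambda|\le8C\Gamma^{3/2}\eta. \tag{15}$$

We turn to $\hat w$. We have $q(\gamma)=u'(\gamma)\in[1/2,3/2]$. Since $q=\sum_iu_i\sum_{k<i}\gamma^{i-1-k}z^k$ and $0<\gamma\le s$, we also have $\|q\|\le N\Gamma/s$. For $\hat m\le j\le N$,

$$z^jq-\gamma^{j-\hat m}z^{\hat m}q=\sum_{i=\hat m}^{j-1}\gamma^{j-1-i}z^iu.$$

Applying $\hat L$ and using (7) and (8),

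$$|\hat L(z^jq)-\gamma^jq(\gamma)\hat w|\le2N\Gamma\epsilon s^{j-1}.$$

Sum this against the coefficients of $z^mh$, compare with (14) for $f=q$, and divide by $\lambda^mq(\gamma)$. The result is

$$\Big|\Big(\frac\gamma\lambda\Big)^mh(\gamma)\,\hat w-\frac{q(\lambda)}{q(\gamma)}\,w\Big|=O(N\Gamma^{3/2}\eta).$$

By (12) and (15), each of $(\gamma/\lambda)^m$, $h(\gamma)$ and $q(\lambda)/q(\gamma)$ equals $1+O(N^2\Gamma^{5/2}\eta)$, which is $1+o(1)$. Hence $|\hat w-w|=O(N^2\Gamma^{5/2}\eta)$. Finally, $|\hat B^{-1}-B^{-1}|=O(\epsilon)$ and $\epsilon\le\eta$. The claim follows from (5). ∎

We obtain filters by cancelling the poles of $G$.

**Lemma 5.3** *There is a constant $c_1>0$ with the following property. Let $0<\varrho\le(1+\beta)\lambda/2$, and let $D(z)=\prod_{i=1}^k(1-\mu_iz)$ be a real polynomial with all $|\mu_i|\le\beta\lambda$. Suppose that $DG$ extends holomorphically to a neighbourhood of $|z|\le1/\varrho$, and that $|DG|\le H$ on the boundary circle, where $H\ge1$. If $k+\ln H\le c_1\ln\Gamma$, then an $m$-filter exists for*

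$$m=\Big\lceil\frac{(1-1/p)\ln n}{\ln(\sigma/\varrho)}\Big\rceil. \tag{16}$$

*Proof.* Put $\tilde D(z)=\prod_i(z-\mu_i)$ and $h=\tilde D/\tilde D(\lambda)$. The coefficient of $z^{j+k}$ in $DG$ is $L(z^j\tilde D)-\lambda^j\tilde D(\lambda)w$. By Cauchy's estimate, it is bounded by $H\varrho^{j+k}$. Since $|\tilde D(\lambda)|\ge((1-\beta)\lambda)^k$, for small $c_1$ we have

$$|L(z^jh)-\lambda^jw|\le H(1-\beta)^{-k}\varrho^j\le\Gamma\varrho^j,\qquad \|h\|\le\Big(\frac{2s}{(1-\beta)\lambda}\Big)^k\le\Gamma^{1/2}.$$

For $j\ge m$, (16) gives $\Gamma\varrho^j\le\epsilon\sigma^j\le\epsilon s^j$. Also, $m+k=O(\ln n)<N$. ∎

We can now prove the main theorem.

**Theorem 5.1** *Under (A1)–(A4), $\gamma_n\to\lambda$ and $r_n\to r^*$ almost surely. More precisely,*

$$\limsup_{n\to\infty}\frac{\ln\big(|\gamma_n-\lambda|+|r_n-r^*|\big)}{\ln n}\le-\kappa(\rho)\quad\text{a.s.}$$

*Proof.* Here constants may depend on the chain and on $\varrho$. The numbers $1/\Gamma$ are summable along the powers of two. By the Borel–Cantelli lemma, almost surely $\mathcal E_n$ holds for all large $n$.

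Fix $\varrho\in(\rho,(1+\beta)\lambda/2)$. The function $G$ has finitely many poles in $|z|\le1/\varrho$. They are symmetric under conjugation, and none lies in $|z|<1/(\beta\lambda)$. Let the $\mu_i$ be their reciprocals, repeated according to their orders. Then $k$ and $H$ do not depend on $n$, so Lemma 5.3 applies eventually. By (10) and (16),

$$\eta=\Gamma n^{1/p-1}(s/\lambda)^m=n^{-\kappa(\varrho)+o(1)}\le\Gamma^{-5}.$$

Apply Lemma 5.2, and then let $\varrho\downarrow\rho$. ∎

**Corollary 5.1** *Let the chain be finite, irreducible and aperiodic, let the features be linearly independent, and take $p=2$. From every initial state, $|\gamma_n-\lambda|+|r_n-r^*|\le n^{-1/2+o(1)}$ a.s.*

*Proof.* Use Lemma 2.1(i), and note that $\pi$ charges every state. ∎

This strengthens the main theorem of [2] in three ways: the limit is $\lambda$ in place of $\gamma^*$, the features are unrestricted, and there is a rate.

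**Remark 5.1** The lower bound and the $p'$-th moment in (A3) serve only to estimate $\sigma$. If some $\sigma$ satisfying the upper bound is known, one may put $s=\sigma e^{1/\ln\ell}$. Theorem 5.1 then holds with this $\sigma$, without those two conditions.

The loss in the exponent caused by $\rho>0$ is unavoidable. The following is proved in the Appendix.

**Theorem 5.2** *Let $p\in(1,2]$ and $0<\rho_0<\lambda_0<\sigma$, and fix a neighbourhood of $\lambda_0$. There are chains $P_\omega$, $\omega\in[0,1]^{\mathbb N}$, on a countable space and with a common bounded cost, such that:*

*(i) each satisfies (A1)–(A3) with this $\sigma$, has $\lambda=\lambda(\omega)$ in the given neighbourhood, and has $\rho\le\rho_0$ for all bounded features;*

*(ii) for any estimators $\tilde\gamma_n(X_0,\dots,X_n)$ and almost every $\omega$,*

$$\liminf_{n\to\infty}\frac{\ln|\tilde\gamma_n-\lambda(\omega)|}{\ln n}\ge-\kappa(\rho_0)\quad P_\omega\text{-a.s.}$$

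On almost all of these chains, therefore, our scheme has exponent exactly $\kappa(\rho_0)$, and no scheme has a larger one.

## 6. The Hilbert–Schmidt case.

The $o(1)$ in Corollary 5.1 could depend on the number of states, and function approximation is meant for cases where that number is very large. We now make the bound uniform. Take $p=2$ and assume in addition:

**(A5)** The Hilbert–Schmidt norm of $K$ on $L^2(\pi)$ is at most $C$.

This covers Lemma 2.1(ii) and the example of Section 3. It involves no smoothness.

**Theorem 6.1** *There are $n_0$ and $\delta_n\to0$, depending only on $C,\beta,p'$ and $M$, such that under (A1)–(A5), for $n\ge n_0$ and with probability at least $1-1/\Gamma$,*

$$|\gamma_n-\lambda|+|r_n-r^*|\le\frac1{\sqrt n}\exp\Big(\Big(\ln\frac\sigma\lambda+\delta_n\Big)\frac{\ln n}{\ln\ln n}\Big). \tag{17}$$

*Proof.* Let $\mu_i$ be the nonzero eigenvalues of $K$, with algebraic multiplicities. We use the inequalities of Schur and Carleman; see Dunford and Schwartz (1963) [8, Section XI.6]. They state that $\sum|\mu_i|^2\le\|K\|_{HS}^2$, and that for $\Delta(z)=\prod_i(1-\mu_iz)e^{\mu_iz}$ the function $\Delta(z)(I-zK)^{-1}$ is entire, with

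$$\|\Delta(z)(I-zK)^{-1}\|\le\exp\tfrac12\big(1+|z|^2\|K\|_{HS}^2\big). \tag{18}$$

Put $\varrho=\ln\ell/\sqrt\ell$. Let $D$ be the product of the factors $1-\mu_iz$ with $\varrho/2<|\mu_i|\le\beta\lambda$. It is real, and its degree $k$ is at most $4C^2/\varrho^2$. Since $\Delta F$ is entire and $G$ has no pole in $|z|<1/(\beta\lambda)$, the function $DG$ is holomorphic in $|z|<2/\varrho$.

Let $|z|=1/\varrho$ and write $\zeta=\mu_iz$. For large $n$, each factor of $\Delta/D$ has one of three forms:

- $(1-\zeta)e^\zeta$ with $|\zeta|\le1/2$;
- $e^\zeta$ with $|\zeta|>1/2$;
- $(1-\zeta)e^\zeta$ with $|\zeta|>\beta\lambda/\varrho\ge2$.

In each case its modulus is at least $e^{-2|\zeta|^2}$. Hence $|D|\le|\Delta|e^{2C^2/\varrho^2}$, and (18) gives $|DF|\le e^{O(\varrho^{-2})}$. Each factor of $D$ has modulus at most $1+|\zeta|\le e^{2|\zeta|^2}$, and $|1-\lambda z|\ge1$. So the same bound holds for $Dw/(1-\lambda z)$.

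In Lemma 5.3 we may therefore take

$$k+\ln H=O(\varrho^{-2})=O(\ell/\ln^2\ell)=o(\ln\Gamma).$$

Since $2\ln(\sigma/\varrho)\sim\ln\ln n$, the filter has $m\sim\ell$. On $\mathcal E_n$,

$$\eta=\Gamma n^{-1/2}(s/\lambda)^m=n^{-1/2}(\sigma/\lambda)^\ell e^{o(\ell)}\le\Gamma^{-5}.$$

Lemma 5.2 now gives (17). ∎

The second factor in (17) is necessary, including the constant $\ln(\sigma/\lambda)$. The proof is in the Appendix.

**Theorem 6.2** *Fix $R>1$. For each large $n$ there is a family of chains on one finite set, with a common cost and stationary law, such that:*

*(i) they satisfy (A1)–(A3) and (A5) with constants depending only on $R$, and $\sigma/\lambda=R+o(1)$;*

*(ii) for every estimator $\tilde\gamma(X_0,\dots,X_n)$ there is a member of the family under which, with probability at least $1/2-o(1)$,*

$$|\tilde\gamma-\lambda|\ge\frac1{\sqrt n}\exp\Big((\ln R-o(1))\frac{\ln n}{\ln\ln n}\Big).$$

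## 7. Conclusion.

The risk-sensitive cost of a fixed policy can be learned without approximation error, whatever features are used for the value function. The attainable exponent is (3), and for Hilbert–Schmidt kernels the rate is known to second order. The following questions remain:

(i) Can the same rates be reached with memory that does not grow with $n$?

(ii) How should the parameters be set for moderate $n$? The choice (4) was made for the proofs, and the $o(1)$ terms decay slowly.

(iii) Is there a counterpart for the nonlinear eigenvalue problem of optimal control?

## Appendix A.

We begin with the averaging estimate used in Lemma 5.1. It is a standard blocking argument.

**Lemma A.1** *Assume (A1). Let $Y_t=f(X_t,\dots,X_{t+2N})$ be real and in $L^\alpha$, where $1<\alpha\le2$. For large $n$ and all $x>0$,*

$$\Pr\big(|\langle Y_t\rangle-EY_0|>x\|Y_0\|_\alpha\big)=O\big(N^2n^{1-\alpha}x^{-\alpha}+n\beta^N\big).$$

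*Proof.* Split the times $t$ into residue classes modulo $3N$. A class has $k\ge n/(7N)$ elements, and its successive windows are $N$ steps apart. By (A1) and the Markov property, the joint law of these windows is within $kC\beta^N$ of the product law in total variation.

For independent centered variables, $E|\sum\xi_i|^\alpha\le2\sum E|\xi_i|^\alpha$, by von Bahr and Esseen (1965) [1]. So the class average deviates by more than $x\|Y_0\|_\alpha$ with probability at most $8k^{1-\alpha}x^{-\alpha}+kC\beta^N$. Sum over the $3N$ classes. ∎

**Proof of Theorem 5.2.** Adding a constant to $c$ scales $\rho$, $\lambda$ and $\sigma$ equally, so we may take $\lambda_0=1$. Put $b=(\sigma^p/\rho_0)^{1/(p-1)}>1$ and $\theta=\rho_0/b$. Then

$$\theta b=\rho_0,\qquad\theta b^p=\sigma^p,\qquad\ln\frac1\theta=\frac p{p-1}\ln\frac\sigma{\rho_0}. \tag{19}$$

Fix a small $\delta>0$. Let $Q_0=1$ and $Q_x=\delta x^{-2}\theta^x(1+\delta\omega_x)$ for $x\ge1$. From $x\in\{0,1,\dots\}$ the chain moves to $x+1$ with probability $Q_{x+1}/Q_x$, at cost $\ln b$. Otherwise it jumps to $0$, at cost $0$. We have $Q_{x+i}/Q_x\le(1+\delta)\theta^i$. Hence Doeblin's condition, and with it (A1), holds, and $\pi(x)$ is proportional to $Q_x$.

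Splitting a path at its jumps to $0$ gives

$$\sum_jK^j1(x)z^j=A_x(z)+\frac{E_x(z)A_0(z)}{1-E_0(z)}, \tag{20}$$

where

$$A_x(z)=\sum_{i\ge0}\frac{Q_{x+i}}{Q_x}b^iz^i,\qquad E_x(z)=\sum_{i\ge0}\frac{Q_{x+i}-Q_{x+i+1}}{Q_x}b^iz^{i+1}.$$

These functions are holomorphic in $|z|<1/\rho_0$, and bounded on compact subsets uniformly in $x$ and $\omega$. Thus $\rho\le\rho_0$. Moreover,

$$E_0(z)=z+\delta\Big(z-\frac1b\Big)\sum_{x\ge1}x^{-2}(1+\delta\omega_x)(\rho_0z)^x.$$

By Rouché's theorem, $1-E_0$ has exactly one zero in $|z|\le\rho_0^{-1/2}$. It is simple and real, and we denote it by $1/\lambda=1+O(\delta)$. Subtracting this pole from (20) and using Cauchy's estimate gives $K^j1=\lambda^jV+O(\rho_0^{j/2})$ uniformly in $x$, with $V>0$. This proves (A2). Implicit differentiation of $E_0(1/\lambda)=1$ gives

$$\frac{\partial\lambda}{\partial\omega_m}\ge c_0m^{-2}\Big(\frac{\rho_0}\lambda\Big)^m, \tag{21}$$

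with $c_0>0$ independent of $m$ and $\omega$.

For (A3), use (20) with $b^p$ in place of $b$. At $z=\sigma^{-p}<1$ we then have $A_0=1+O(\delta)$ and $E_0\le zA_0<1$. So the series of $A_0/(1-E_0)$ converges there. The $i$-th coefficients of $A_x$ and $E_x$ are at most $2\sigma^{pi}$. It follows that $EW_j^p=O(\sigma^{pj})$. Conversely, $EW_j^p\ge\pi(0)Q_jb^{pj}\ge\pi(0)\delta j^{-2}\sigma^{pj}$. Since $W_j\le b^j$, this proves (i).

For (ii), let the $\omega_x$ be independent and uniform, and put

$$m=\Big\lceil\frac{\ln n+2\ln\ln n}{\ln(1/\theta)}\Big\rceil.$$

Fix a rational $\bar\lambda>0$ and consider the event

$$\lambda(\omega)\le\bar\lambda,\qquad|\tilde\gamma_n-\lambda(\omega)|\le m^{-4}(\rho_0/\bar\lambda)^m. \tag{22}$$

Suppose that the data are generated with $\omega_m$ replaced by $0$. This changes the initial law by $O(\theta^m)$. It changes the kernel only at the states $m-1$ and $m$, which have stationary mass $O(\theta^m)$. So the probability of (22) changes by $O(n\theta^m)=O(\ln^{-2}n)$.

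After this replacement, $\omega_m$ is independent of the data and of the other coordinates. Given these, (21) confines the values of $\omega_m$ satisfying (22) to an interval of length $O(m^{-2})$. Hence (22) has probability $O(\ln^{-2}n)$, which is summable along the powers of two. By (19), its threshold equals

$$n^{-(1-1/p)\ln(\bar\lambda/\rho_0)/\ln(\sigma/\rho_0)+o(1)}.$$

Apply the Borel–Cantelli lemma for every rational $\bar\lambda$, let $\bar\lambda\downarrow\lambda(\omega)$, and use Fubini's theorem. ∎

**Proof of Theorem 6.2.** Let $\xi$ be a positive two-valued random variable with $E\xi=1$ and $E\xi^2=R^2$. Put

$$g(\xi)=\xi/R,\qquad f(\xi)=\frac{\xi-1}{\max|\xi-1|},\qquad\alpha=E[\xi f]>0,\qquad\alpha'=E[\xi f^2].$$

Let $m\ge3$ be the least integer with $(\sqrt m\ln^2m)^m\ge\sqrt n\ln n$, and define $\tau>0$ by $\tau^m=1/(\sqrt n\ln n)$. Then $m\sim\ln n/\ln\ln n$ and $\tau\le1/(\sqrt m\ln^2m)$.

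Take a cube $\mathcal Y=\{\pm1\}^d$ with $m\le2^d<2m$. Let $e_1,\dots,e_{m-1}$ be distinct nonconstant characters of $\mathcal Y$, each multiplied by a sign. Choose the signs so that

$$\Big|\sum_{i=1}^{m-2}e_i(y)e_{i+1}(y')\Big|\le\sqrt m\ln m\qquad\text{for all }y,y'.$$

This is possible because, by Hoeffding's inequality, random signs fail with probability at most $8m^2e^{-(\ln m)^2/2}<1$.

Let $\nu$ be the product of the law of $\xi$ and the uniform law on $\mathcal Y$. For $x=(\xi,y)$ and $x'=(\xi',y')$, put $c(x,x')=\ln\xi'$ and

$$T(x,x')=\tau\Big[f(\xi)e_1(y')+g(\xi)\sum_{i=1}^{m-2}e_i(y)e_{i+1}(y')+g(\xi)e_{m-1}(y)f(\xi')\Big]. \tag{23}$$

The function $T$ is $O(1/\ln m)$ uniformly, and it has mean zero in each variable. So $(1+T(x,x'))\nu(dx')$ is a transition kernel with stationary law $\nu$. We compare it with the independent chain $T=0$, for which $\lambda=1$ and $\sigma=R$. Both chains satisfy (i), by Lemma 2.1(ii) and the monotonicity of Perron–Frobenius eigenvalues.

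*The eigenvalues are separated.* For the kernel (23),

$$K1=1+\tau\alpha\,ge_{m-1},\qquad Kf=\alpha+\tau\alpha'\,ge_{m-1},$$

$$K(ge_1)=\tau Rf,\qquad K(ge_i)=\tau R\,ge_{i-1}\quad(2\le i<m).$$

Put $\Theta=\tau^mR^{m-1}$ and $\mu=1+\alpha t$. These identities show that

$$1+t\Big(f+\sum_{i=1}^{m-1}\Big(\frac\mu{\tau R}\Big)^ige_i\Big)$$

is an eigenfunction with eigenvalue $\mu$ whenever $t(1+\alpha t)^m=\Theta(\alpha+\alpha't)$. Since $m\Theta\to0$, this equation has a root in $[\alpha\Theta/2,2\alpha\Theta]$. The number $\lambda$ is the spectral radius, so

$$\lambda\ge1+\alpha^2\Theta/2,\qquad\Theta=n^{-1/2}\exp\Big((\ln R+o(1))\frac{\ln n}{\ln\ln n}\Big). \tag{24}$$

*The cost sequences are indistinguishable.* Let $\Lambda_t$ be the likelihood ratio of $(\xi_0,\dots,\xi_t)$ with respect to the independent chain. It is the average of $\prod_{i=1}^t(1+T(x_{i-1},x_i))$ over $y_0,\dots,y_t$. Expand this product. By orthogonality of the characters, a term survives only if its nontrivial factors form complete runs, each using the $m$ summands of (23) in order on $m$ consecutive steps. Thus $\Lambda_t=1$ for $t<m$, and otherwise

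$$\Lambda_t=\Lambda_{t-1}+\tau^m\Lambda_{t-m}\,f(\xi_{t-m})\,g(\xi_{t-m+1})\cdots g(\xi_{t-1})\,f(\xi_t).$$

Under the independent chain the two terms are orthogonal, because $Ef=0$. Since $|f|\le1$ and $Eg^2=1$,

$$E\Lambda_t^2\le E\Lambda_{t-1}^2+\tau^{2m}E\Lambda_{t-m}^2.$$

By induction, $E\Lambda_n^2\le(1+\tau^{2m})^n\le e^{1/\ln^2n}$. Hence the two laws of $(\xi_0,\dots,\xi_n)$ are at total variation distance $o(1)$.

*The states add no information.* We hide $y_t$ in a large observation space, a device also used in [6]. Let the $U_t$ be independent and uniform on $\{1,\dots,n^3\}$. For a bijection $\varpi$ from $\mathcal Y\times\{1,\dots,n^3\}$ to $\{1,\dots,2^dn^3\}$, put

$$X_t=(\xi_t,\varpi(y_t,U_t)).$$

This is a Markov chain with the same density bounds, the same $\lambda$ and $\sigma$, and a stationary law not depending on $\varpi$. Our family consists of these chains and the one obtained from $T=0$.

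Choose $\varpi$ uniformly at random. With probability $1-O(1/n)$, the $U_0,\dots,U_n$ are distinct. In that case, under either kernel, the second coordinates form a uniform sample without replacement, independent of the $\xi_t$. So the mixture over $\varpi$ of the laws of $(X_0,\dots,X_n)$ is within $o(1)$ of the independent law in total variation.

Consider the event $\{\tilde\gamma\ge1+\alpha^2\Theta/4\}$. Either it has probability at least $1/2$ under the independent chain, or its complement has probability at least $1/2-o(1)$ for some $\varpi$. By (24), the error in the corresponding case is at least $\alpha^2\Theta/4$. ∎

## References

[1] B. von Bahr and C.-G. Esseen, *Inequalities for the rth absolute moment of a sum of random variables, 1 ≤ r ≤ 2*, Ann. Math. Statist. **36** (1965), 299–303.

[2] A. Basu, T. Bhattacharyya and V. S. Borkar, *A learning algorithm for risk-sensitive cost*, Math. Oper. Res. **33** (2008), 880–898. Also Technical Report 2006/25, Indian Institute of Science, where the main result is Theorem 5.3.

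[3] G. Birkhoff, *Extensions of Jentzsch's theorem*, Trans. Amer. Math. Soc. **85** (1957), 219–227.

[4] V. S. Borkar, *Q-learning for risk-sensitive control*, Math. Oper. Res. **27** (2002), 294–311.

[5] T. M. Christensen, *Nonparametric stochastic discount factor decomposition*, Econometrica **85** (2017), 1501–1536.

[6] C. Dann, Y. Mansour, M. Mohri, A. Sekhari and K. Sridharan, *Agnostic reinforcement learning with low-rank MDPs and rich observations*, arXiv:2106.11519.

[7] L. Demanet and A. Townsend, *Stable extrapolation of analytic functions*, Found. Comput. Math. **19** (2019), 297–331.

[8] N. Dunford and J. T. Schwartz, *Linear Operators, Part II*, Interscience, New York, 1963.

[9] S. Guin, V. S. Borkar and S. Bhatnagar, *An actor-critic algorithm with function approximation for risk sensitive cost Markov decision processes*, arXiv:2502.11604.

[10] Y. Hu and S. Wager, *Off-policy evaluation in partially observed Markov decision processes under sequential ignorability*, arXiv:2110.12343.

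[11] P. Karmakar and S. Bhatnagar, *On the function approximation error for risk-sensitive reinforcement learning*, arXiv:1612.07562.

[12] I. Kontoyiannis and S. P. Meyn, *Spectral theory and limit theorems for geometrically ergodic Markov processes*, Ann. Appl. Probab. **13** (2003), 304–362.

[13] M. Moharrami, Y. Murthy, A. Roy and R. Srikant, *A policy gradient algorithm for the risk-sensitive exponential cost MDP*, arXiv preprint, 2022.

[14] V. A. Morozov, *On the solution of functional equations by the method of regularization*, Soviet Math. Dokl. **7** (1966), 414–417.

[15] M. L. Wagman, *Lanczos, the transfer matrix, and the signal-to-noise problem*, arXiv:2406.20009.
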